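\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{axiom}{Axiom}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pay}{\mathrm{Pay}}
\newcommand{\DW}{\mathrm{DW}}
\newcommand{\Short}{\mathrm{Short}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\proj}{\mathrm{proj}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Optimal Welfare in Prediction Markets via Learned Liquidity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An automated market maker must avoid arbitrage and operate on a bounded subsidy. We determine how much welfare these requirements cost when traders from an unknown, changing population respond optimally to posted prices. For any finite set of securities, we construct an adaptive-liquidity market that has no arbitrage after any history and whose worst-case loss is independent of the horizon $T$. Under regularity conditions on demand, its total deadweight loss relative to Walrasian equilibrium and its total squared forecast error are $O((J+1)\log T)$ when the clearing price changes $J$ times. Logarithmic loss per regime is unavoidable even with an unlimited subsidy. For a stationary population, a second tuning leaves traders within $O(T^{1/3})$ of their Walrasian surplus. This is optimal under a constant subsidy, and intermediate tunings attain the optimal trade-off between the two objectives. Learning is essential: at constant worst-case loss, every fixed cost function has deadweight loss $\Omega(T)$, and every volume-parameterized market has deadweight loss $\Omega(T^{1/3})$.
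\end{abstract}

\section{Introduction and Related Work}

A cost-function market maker prices securities with a convex potential \citep{hanson,acv}. Its liquidity controls a basic tension. In a shallow market, each order moves the price, so later traders face noisy quotes and make inefficient trades. In a deep market, prices are stable but the sponsor risks a large loss. A line of work has therefore sought markets whose liquidity adapts to trading.

\citet{source} recently proposed to \emph{learn} liquidity. They mix cost functions with weights updated online, and they charge a switching fee that preserves no-arbitrage and bounded loss. Their regret bound concerns a signal built from slippage and liability along a given order sequence, and it assumes that cumulative fees and other distortions are controlled. They leave open the relation to welfare, trader surplus, and information aggregation. For these objectives, the order sequence cannot be held fixed. Fees and price impact change what traders buy, so the cost of adapting might exceed its benefit.

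We study these objectives directly. Traders arrive one at a time and maximize their own utility. The benchmark is a Walrasian auctioneer who knows the current population and offers unlimited liquidity at its clearing price. We measure the \emph{deadweight loss} in total gains from trade, the \emph{shortfall} in traders' surplus after all payments, and the squared \emph{forecast error} of the quotes.

We make three contributions. First, we construct an arbitrage-free market with constant worst-case loss whose deadweight loss and forecast error are logarithmic per regime (Theorems~\ref{thm:axioms} and~\ref{thm:main}). No market has a better rate, even one that permits arbitrage and unbounded loss (Theorem~\ref{thm:learn}). Second, for stationary populations we identify the trade-off between the two welfare objectives: under a constant subsidy, the squared shortfall times the deadweight loss must be $\Omega(T)$, and our market attains this curve (Theorem~\ref{thm:frontier}). Third, we show that these rates are out of reach for the established designs (Theorem~\ref{thm:volume} and Proposition~\ref{prop:mix}). Table~\ref{tab:rates} summarizes the results.

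\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Markets with $O(1)$ worst-case loss & Deadweight loss & Shortfall\\
\midrule
Fixed cost functions & $\Omega(T)$ & $\Omega(T)$\\
Mixtures of a fixed family of LMSRs & $\Omega(T)$ & $\Omega(T)$\\
Volume-parameterized markets & $\Omega(T^{1/3})$ & $\Omega(T^{1/2})$\\
Optimum over all markets & $\Theta(\log T)$ & $\Theta(T^{1/3})$\\
\bottomrule
\end{tabular}
\caption{Worst-case rates over stationary populations. The two entries in the last row come from different tunings of our market. No market attains both.}
\label{tab:rates}
\end{table}

The construction learns \emph{where} liquidity is needed. After $t$ trades, the clearing price is known to within about $t^{-1/2}$, and an efficient market should move its price by about $1/t$ per share. The logarithmic market scoring rule (LMSR) needs capital of order $t$ to offer this depth. Offering it only in a window of width $t^{-1/2}$ takes capital of order $\sqrt t$. A spread of order $t^{-1/2}$ raises this capital and also pays for moving the window. Deadweight loss is quadratic in the spread, so the total cost is of order $\sum_t 1/t$.

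\paragraph{Related work.}
\citet{othman13}, \citet{othman12}, and \citet{livaughan} design markets that deepen with trading, and \citet{vpm} unify several such designs as volume-parameterized markets. Our fee applies the principle of \citet{source}: charge for the largest decrease in the potential that an update can cause. \citet{dfv} withdraw liquidity while preserving prices, as our resets do. Concentrating liquidity around a moving average and paying for its movement from fees is the idea behind Curve's dynamic peg \citep{egorov}. \citet{goyal} and \citet{moallemi} shape liquidity for a given model of prices. We know of no earlier logarithmic welfare guarantee for an arbitrage-free market with bounded loss.

Our trader model follows \citet{fdr}, who interpret a market with random traders as stochastic mirror descent and relate it to Walrasian equilibrium. \citet{dlrv} analyze how fixed liquidity affects forecast error. Inverse-square trade-offs between buffer size and efficiency, and the resulting exponent $1/3$, are familiar in queueing \citep{berry,varma}. The proof of Theorem~\ref{thm:frontier} adapts that type of drift argument to a buffer financed by the market's own revenue. \citet{yangying} and \citet{maran} learn prices under queue or inventory constraints, with profit or revenue as the objective.

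On the learning side, cost-function markets correspond to follow-the-regularized-leader with a fixed regularizer \citep{chenvaughan}. Our anchor uses the logarithmic-regret gradient method of \citet{hak}. Our reset rule resembles sequential change detection \citep{lorden} and adaptive restarting in forecasting \citep{babywang}.

\section{Background: Markets, Traders, and Welfare}

\subsection{Market Makers}

Let $\mathcal O$ be a finite outcome space with payoff map $\rho:\mathcal O\to\R^d$, and let $P=\mathrm{conv}\,\rho(\mathcal O)$. Norms are Euclidean, and securities are scaled so that $P$ has diameter at most one.

In round $t$, a \emph{market} uses the history to post a quote $p_t\in P$ and a schedule $\Pay_t$, with $\Pay_t(0)=0$ and $\Pay_t(r)\ge p_t\cdot r$. Thus abstaining is free, and bids do not exceed asks. A trader submits an order $r_t$, and the inventory becomes $q_t=q_{t-1}+r_t$, where $q_0=0$. A \emph{fixed cost-function market} has $\Pay_t(r)=C(q_{t-1}+r)-C(q_{t-1})$ for a convex $C$ with gradients in $P$. The next two requirements concern \emph{all} order sequences, with no limit on order size.

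\begin{axiom}[No arbitrage after any history]\label{ax:arb}
For all $s\le t$, $\sum_{\tau=s}^t\Pay_\tau(r_\tau)\ge\min_{o}\rho(o)\cdot(q_t-q_{s-1})$.
\end{axiom}

\begin{axiom}[Worst-case loss at most $B$]\label{ax:loss}
For all $t$ and $o$, $\rho(o)\cdot q_t-\sum_{\tau\le t}\Pay_\tau(r_\tau)\le B$.
\end{axiom}

\subsection{Traders Who Respond to Prices}

Trader $t$ has a continuous monetary valuation $U_t$ on a compact subset of the unit ball containing $0$. She chooses $r_t$ to maximize $U_t(r)-\Pay_t(r)$, with a fixed rule for ties. Valuations are independent across rounds. Their distributions are unknown and may vary with $t$. The market observes only the orders. We write $x_t(p)$ for the order that trader $t$ would choose under the linear schedule $r\mapsto p\cdot r$.

\begin{assumption}[Regular demand]\label{ass:demand}
There are known constants $L\ge1$ and $\mu,\sigma\in(0,1]$, and unknown clearing prices $p_t^*\in P$, such that the following hold for all $t$ and $p\in P$.
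\begin{enumerate}
\item[(i)] If $h$ is convex and $\delta$-Lipschitz on the unit ball, the order $r$ chosen under the schedule $p\cdot r+h(r)$ satisfies $\E\|r-x_t(p)\|\le L\delta$.
\item[(ii)] $\E x_t(p_t^*)=0$ and $(p_t^*-p)\cdot\E x_t(p)\ge\mu\|p-p_t^*\|^2$.
\item[(iii)] $\E\|x_t(p)\|\ge\sigma$.
\end{enumerate}
\end{assumption}

In words, demand is Lipschitz on average, it slopes toward the clearing price, and traders disagree enough to trade. Condition (i) holds whenever valuations are $(1/L)$-strongly concave on convex domains. For example, let $U_t(r)=\theta_t\cdot r-\|r\|^2/2$ with a random belief $\theta_t\in P$. Then $p_t^*=\E\theta_t$ and $L=\mu=1$, and (iii) asks that beliefs be dispersed. Section~\ref{sec:lower} gives an example with risk-neutral traders.

The notations $\lesssim$, $\gtrsim$, and $O(\cdot)$ hide constants that depend only on $L,\mu,\sigma$. There is no further dependence on $d$ or $\mathcal O$.

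\subsection{Adaptive Liquidity as a Welfare Problem}

\begin{definition}[Objectives]
Let $W_t=\max_r\{U_t(r)-p_t^*\cdot r\}$ be trader $t$'s Walrasian surplus. The deadweight loss, shortfall, and forecast error are
\begin{gather*}
\DW_T=\E\sum_{t=1}^T\big[W_t-U_t(r_t)+p_t^*\cdot r_t\big],\qquad
\Short_T=\E\sum_{t=1}^T\big[W_t-U_t(r_t)+\Pay_t(r_t)\big],\\
\Err_T=\E\sum_{t=1}^T\|p_t-p_t^*\|^2.
\end{gather*}
\end{definition}

The benchmark $\E W_t$ is the largest expected value of any allocation to population $t$ with zero expected net supply. Deadweight loss treats payments as transfers and values the shares supplied by the market maker at the clearing price. Each of its summands is nonnegative. Shortfall also counts what the market maker keeps:
\begin{equation}\label{eq:profit}
\Short_T=\DW_T+\E\Pi_T,\qquad \Pi_t:=\sum_{\tau\le t}\big(\Pay_\tau(r_\tau)-p_\tau^*\cdot r_\tau\big).
\end{equation}

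\section{Adaptive Liquidity via a Moving Anchor}\label{sec:mech}

The designer chooses an exponent $\alpha\in[1/3,1/2]$ and an integer epoch limit $H\ge1$. Set
\[
\gamma=\frac\mu4,\qquad \beta=\frac{32L}{\gamma\sigma},\qquad V_0=\Big(\frac{12\beta L}{\gamma\sigma}\Big)^2,\qquad G=\sum_{j=1}^Hj^{-2\alpha}.
\]
One more constant, $\lambda=\lambda(L,\mu,\sigma)$, is fixed in Lemma~\ref{lem:alarm}. For $K\ge1$, define a regularizer on $\R^d$ and its Bregman divergence by
\[
R_K(v)=\beta\big(K\|v\|-\log(1+K\|v\|)\big),\qquad
D_K(v,v')=R_K(v)-R_K(v')-\nabla R_K(v')\cdot(v-v').
\]
The curvature of $R_K$ is the market's depth. It is of order $K^2$ within distance $1/K$ of the origin. The slope of $R_K$, which determines the capital required, is only of order $K$.

The state consists of the quote $p_t\in P$, an \emph{anchor} $c_t\in P$, and a volume counter $V_t$. Initially $p_1=c_1$ is arbitrary and $V_1=V_0$. Define
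\[
K_t=V_t^\alpha,\qquad A_t(z)=D_{K_t}(z-c_t,\,p_t-c_t),\qquad C_t(r)=\max_{z\in P}\{z\cdot r-A_t(z)\}.
\]
Since $A_t$ is strictly convex, $C_t$ is differentiable, and its gradient is the maximizer. In particular, $C_t(0)=0$ and $\nabla C_t(0)=p_t$. Time is divided into epochs, and round $t$ proceeds as follows.
\begin{enumerate}
\item The market posts
\[
\Pay_t(r)=C_t(r)+\varepsilon_t\|r\|,\qquad \varepsilon_t=\frac{3\beta K_t}{\gamma V_t},
\]
and receives $r_t$. Let $\hat r_t=r_t/\max\{1,\|r_t\|\}$, $\nu_t=\|\hat r_t\|$, and $p_t^+=\nabla C_t(r_t)$.
\item The anchor moves to
\[
c_{t+1}=\proj_P\Big(c_t+\frac{\hat r_t/(2\gamma)+\nu_t(p_t-c_t)}{V_t+\nu_t}\Big).
\]
\item The quote follows the anchor: $p_{t+1}=\argmin_{z\in P}D_{K_t}(z-c_{t+1},\,p_t^+-c_t)$.
\item The market records the signal
\[
\Gamma_t(z)=(z-p_t)\cdot\hat r_t-\gamma\|z-p_t\|^2+\tfrac\gamma2\nu_t\|p_t-c_t\|^2.
\]
An \emph{alarm} occurs if $\sum_{\tau=s}^t\Gamma_\tau(z)>\lambda G$ for some $z\in P$ and some $s\le t$ in the current epoch.
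\item If there is an alarm or the epoch has lasted $H$ rounds, the epoch ends and $V_{t+1}=V_0$. Otherwise $V_{t+1}=V_t+\nu_t$.
\end{enumerate}

The signal accumulates when orders persistently favor another price, or when the quote stays far from the anchor. Either event suggests that liquidity is in the wrong place. For each $s$, the test in Step 4 takes one projection onto $P$.

\section{Axioms and Market Properties}\label{sec:axioms}

This section makes no assumption about traders. Proofs are in Appendix~\ref{app:axioms}.

\subsection{The Fee Covers Every Update}

Moving the anchor and adding depth can lower the cost of future orders. Both changes are at most proportional to the size of the current order, so a proportional fee posted in advance pays for them. Withdrawing depth at the current quote needs no fee.

\begin{lemma}[Self-financing updates]\label{lem:fee}
For every order $r_t\in\R^d$ and every $z\in P$,
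\[
A_{t+1}(z)\le A_t(z)+\Pay_t(r_t)-z\cdot r_t .
\]
\end{lemma}

\subsection{No-Arbitrage, Bounded Loss, and Expressiveness}

\begin{theorem}[Market properties]\label{thm:axioms}
For all $\alpha$ and $H$, the anchored market has the following properties.
\begin{enumerate}
\item[(a)] For all $s\le t$, $\sum_{\tau=s}^t\Pay_\tau(r_\tau)\ge C_s(q_t-q_{s-1})$. In particular, Axiom~\ref{ax:arb} holds.
\item[(b)] Axiom~\ref{ax:loss} holds with $B=\beta\sqrt{V_0}$.
\item[(c)] Every schedule $\Pay_t$ is convex, and $\nabla C_t$ maps onto $P$.
\item[(d)] If $(\rho(o)-p_t)\cdot v>\varepsilon_t\|v\|$, then all sufficiently small positive multiples of $v$ are strictly profitable in outcome $o$.
\end{enumerate}
\end{theorem}

Part (a) also limits manipulation of the learner. A trader may replace an order $r$ by any consecutive sequence of orders with the same sum, including wash trades that add depth or trigger alarms. She saves at most the fee $\varepsilon_s\|r\|$.

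The market has a bid--ask spread. It incorporates information within each schedule, by convexity, but we do not claim that repeating an order in the next round always costs more. \citet{vpm} show that this stronger property is incompatible with the combination of bounded loss, no-arbitrage, increasing liquidity, and shrinking spread.

\section{Learning Welfare Objectives}\label{sec:welfare}

The analysis starts from a deterministic regret bound for the posted quotes. Proofs are in Appendix~\ref{app:welfare}.

\begin{lemma}[Regret within an epoch]\label{lem:path}
Suppose an epoch starts in round $s$ and contains round $t$, and $\|r_\tau\|\le1$ for $s\le\tau\le t$. Then $\sum_{\tau=s}^t\Gamma_\tau(u)\lesssim G$ for every $u\in P$.
\end{lemma}

The shape of $R_K$ is chosen for this lemma. Slippage per unit of volume is of order $(K_t^{-2}+\|p_t-c_t\|^2)/\beta$. The anchor's regret bound contains a negative multiple of $\|p_t-c_t\|^2$, which cancels the second term. The market therefore performs as though it had depth $K_t^2$ everywhere.

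While the population is stable, Lemma~\ref{lem:path} keeps quotes near the clearing price and bounds the chance of an alarm. After a change, the test limits the damage done before the next reset. Together these facts give our main result.

\begin{theorem}[Welfare and forecast guarantees]\label{thm:main}
Let Assumption~\ref{ass:demand} hold. Suppose $\{1,\dots,T\}$ can be split into $J+1$ intervals, each interval $I$ having a point $u_I\in P$ with $\sum_{t\in I}\|p_t^*-u_I\|^2\le G$. Then the anchored market satisfies
\[
\DW_T+\Err_T\lesssim\Big(J+1+\frac TH\Big)G,\qquad
\Short_T\lesssim\Big(J+1+\frac TH\Big)H^\alpha .
\]
\end{theorem}

The market does not know the partition, and regimes need not be well separated. The bounds include the fees and their effect on traders' choices.

\begin{corollary}[Rates]\label{cor:rates}
Let Assumption~\ref{ass:demand} hold, and suppose $p_t^*$ changes at most $J<T$ times.
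\begin{enumerate}
\item[(a)] With $\alpha=1/2$ and $H=T$, $\DW_T+\Err_T\lesssim(J+1)\log(eT)$. With $H=\lceil T/(J+1)\rceil$, the logarithm improves to $\log(eT/(J+1))$.
\item[(b)] With $\alpha=1/3$ and $H=\lceil T/(J+1)\rceil$, $\Short_T\lesssim(J+1)^{2/3}T^{1/3}$.
\item[(c)] If $J=0$, $H=T$, and $\alpha<1/2$, then $\Short_T\lesssim T^\alpha$ and $\DW_T\lesssim T^{1-2\alpha}/(1-2\alpha)$.
\end{enumerate}
\end{corollary}

\begin{corollary}[Drift and arbitrary orders]\label{cor:robust}
Let Assumption~\ref{ass:demand} hold, and take $\alpha=1/2$ and $H=T$.
\begin{enumerate}
\item[(a)] If $\sum_{t<T}\|p_{t+1}^*-p_t^*\|\le\mathcal V$, then $\DW_T+\Err_T\lesssim\log(eT)+T^{1/3}(\mathcal V\log(eT))^{2/3}$.
\item[(b)] Suppose $p_t^*$ changes at most $J$ times. In a fixed set of $m$ rounds, unknown to the market, let an adversary who sees the past submit orders of any size. Then the deadweight loss and forecast error over the other rounds are $O((J+m+1)\log(eT))$.
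\end{enumerate}
\end{corollary}

\section{Lower Bounds}\label{sec:lower}

All lower bounds use one security paying $0$ or $1$. Traders are risk-neutral and trade whole lots, so $U_t(r)=\theta_tr$ on $\{-1,0,1\}$. In \emph{population $z$}, where $z\in[0.4,0.6]$, the belief $\theta_t\in[0,1]$ has density
\[
f_z(\theta)=1+\frac{z-1/2}{z(1-z)}\,(2\theta-1)\in\Big[\frac12,\frac32\Big].
\]
Its median is $z$, which is therefore the clearing price. A $\delta$-Lipschitz perturbation of a linear schedule changes an order only if $|\theta_t-p|\le\delta$. Hence Assumption~\ref{ass:demand} holds with $L=6$ and $\mu=\sigma=1$. Proofs are in Appendix~\ref{app:lower}.

\subsection{Limits for All Markets}

\begin{theorem}[The cost of learning]\label{thm:learn}
Let $0\le J<T$. For every market, whether or not it satisfies Axioms~\ref{ax:arb} and~\ref{ax:loss}, some sequence of populations with at most $J$ changes gives
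\[
\DW_T\gtrsim(J+1)\log\frac{eT}{J+1}.
\]
The same statement holds for $\Err_T$.
\end{theorem}

This matches Corollary~\ref{cor:rates}(a). Thus no-arbitrage and a constant subsidy cost only a constant factor in minimax deadweight loss. The subsidy does constrain how much surplus traders can keep.

\begin{theorem}[The cost of solvency]\label{thm:frontier}
For every market with worst-case loss at most $B$ and every stationary population $z$, even one known to the market,
\[
(1+B+\Short_T)^2\,(1+\DW_T)\gtrsim T\qquad\text{and}\qquad \DW_T\le B+\Short_T .
\]
Consequently, $1+B+\Short_T\gtrsim T^{1/3}$.
\end{theorem}

Corollary~\ref{cor:rates}(c) attains this trade-off for every fixed $\alpha\in[1/3,1/2)$. The endpoint $\alpha=1/2$ attains it up to a logarithm.

\subsection{Limits for Existing Designs}

Call a market \emph{volume-parameterized} if its bid and ask are functions of the numbers of lots bought and sold so far. We require no continuity or monotonicity of these functions. For our traders, the class contains every market in the framework of \citet{vpm} whose bids do not exceed its asks.

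\begin{theorem}[Volume is not enough]\label{thm:volume}
Consider a volume-parameterized market with worst-case loss at most $B$. Let $\overline{\DW}_T$ and $\overline{\Short}_T$ denote suprema over stationary populations $z$. Then
\[
1+\overline{\DW}_T\gtrsim\min\Big\{T^{1/3},\frac{T}{1+B}\Big\},\qquad 1+B+\overline{\Short}_T\gtrsim\sqrt T .
\]
For a fixed cost-function market, $1+\overline{\DW}_T\gtrsim T/(1+B)$.
\end{theorem}

Such a market must spread its capital over all possible clearing prices. With capital $K$, it loses order $1/K$ per round, whereas a market that locates the clearing price can lose order $1/K^2$. Learning among a fixed set of depths does not suffice either.

\begin{proposition}[Fixed mixtures]\label{prop:mix}
Fix a finite family of LMSRs and a mixing temperature. The mixture market of \citet{source}, with its switching fee, free abstention, and any weight updates, has $\DW_T\ge\kappa T$ for every $z$. Here $\kappa>0$ depends only on the family and the temperature.
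\end{proposition}

\section{Conclusion}

A market maker that learns where to place liquidity can come within $O(\log T)$ per regime of Walrasian welfare, while remaining arbitrage-free and solvent against all order sequences. Markets based on inventory and volume alone lose polynomially in $T$.

The welfare guarantees assume independent traders who each trade once, and they require known bounds on the demand parameters. Our constants are large and have not been optimized. We have not shown that the dependence on $J$ in the shortfall bound is optimal. Theorem~\ref{thm:axioms}(a) and Corollary~\ref{cor:robust}(b) limit two kinds of manipulation, but equilibrium among long-lived traders remains open.

\begin{thebibliography}{99}\small
\bibitem[Abernethy et~al.(2013)]{acv} J.~Abernethy, Y.~Chen, and J.~W. Vaughan. Efficient market making via convex optimization, and a connection to online learning. \emph{ACM TEAC}, 2013.
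\bibitem[Abernethy et~al.(2014)]{vpm} J.~Abernethy, R.~Frongillo, X.~Li, and J.~W. Vaughan. A general volume-parameterized market making framework. \emph{EC}, 2014.
\bibitem[Baby and Wang(2019)]{babywang} D.~Baby and Y.-X. Wang. Online forecasting of total-variation-bounded sequences. \emph{NeurIPS}, 2019.
\bibitem[Berry and Gallager(2002)]{berry} R.~Berry and R.~Gallager. Communication over fading channels with delay constraints. \emph{IEEE Transactions on Information Theory}, 2002.
\bibitem[Chen and Vaughan(2010)]{chenvaughan} Y.~Chen and J.~W. Vaughan. A new understanding of prediction markets via no-regret learning. \emph{EC}, 2010.
\bibitem[Dud\'ik et~al.(2014)]{dfv} M.~Dud\'ik, R.~Frongillo, and J.~W. Vaughan. Market making with decreasing utility for information. \emph{UAI}, 2014.
\bibitem[Dud\'ik et~al.(2017)]{dlrv} M.~Dud\'ik, S.~Lahaie, R.~Rogers, and J.~W. Vaughan. A decomposition of forecast error in prediction markets. \emph{NIPS}, 2017.
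\bibitem[Egorov(2021)]{egorov} M.~Egorov. Automatic market-making with dynamic peg. Curve Finance white paper, 2021.
\bibitem[Frongillo et~al.(2012)]{fdr} R.~Frongillo, N.~Della~Penna, and M.~Reid. Interpreting prediction markets: a stochastic approach. \emph{NIPS}, 2012.
\bibitem[Gill and Levit(1995)]{gill} R.~Gill and B.~Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1995.
\bibitem[Goyal et~al.(2023)]{goyal} M.~Goyal, G.~Ramseyer, A.~Goel, and D.~Mazi\`eres. Finding the right curve: optimal design of constant function market makers. \emph{EC}, 2023.
\bibitem[Hanson(2003)]{hanson} R.~Hanson. Combinatorial information market design. \emph{Information Systems Frontiers}, 2003.
\bibitem[Hazan et~al.(2007)]{hak} E.~Hazan, A.~Agarwal, and S.~Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 2007.
\bibitem[Li and Vaughan(2013)]{livaughan} X.~Li and J.~W. Vaughan. An axiomatic characterization of adaptive-liquidity market makers. \emph{EC}, 2013.
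\bibitem[Lorden(1971)]{lorden} G.~Lorden. Procedures for reacting to a change in distribution. \emph{Annals of Mathematical Statistics}, 1971.
\bibitem[Maran et~al.(2026)]{maran} D.~Maran, M.~Restelli, and F.~E. Stradi. No-regret revenue maximization in sequential market making under inventory constraints. arXiv:2610.24562, 2026.
\bibitem[Moallemi et~al.(2026)]{moallemi} C.~Moallemi, D.~Robinson, and B.~Zhu. Uniform-loss automated market making for prediction markets. arXiv:2607.17428, 2026.
\bibitem[Nueve et~al.(2026)]{source} E.~Nueve, B.~Nguyen, R.~Frongillo, and B.~Waggoner. Adaptive liquidity in prediction markets via online learning. arXiv:2605.09599, 2026.
\bibitem[Othman and Sandholm(2012)]{othman12} A.~Othman and T.~Sandholm. Profit-charging market makers with bounded loss, vanishing bid/ask spreads, and unlimited market depth. \emph{EC}, 2012.
\bibitem[Othman et~al.(2013)]{othman13} A.~Othman, D.~Pennock, D.~Reeves, and T.~Sandholm. A practical liquidity-sensitive automated market maker. \emph{ACM TEAC}, 2013.
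\bibitem[Pinelis(1994)]{pinelis} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, 1994.
\bibitem[Varma et~al.(2023)]{varma} S.~M. Varma, P.~Bumpensanti, S.~T. Maguluri, and H.~Wang. Dynamic pricing and matching for two-sided queues. \emph{Operations Research}, 2023.
\bibitem[Yang and Ying(2024)]{yangying} Z.~Yang and L.~Ying. Learning-based pricing and matching for two-sided queues. arXiv:2403.11093, 2024.
\end{thebibliography}

\appendix

\section{Auxiliary Results for Section~\ref{sec:mech}}

\begin{lemma}[The regularizer]\label{lem:reg}
Let $1\le K\le K'$ and $v,v'\in\R^d$.
\begin{enumerate}
\item[(a)] $\|\nabla R_K\|\le\beta K$. Hence $D_K(\cdot,v')$ is $2\beta K$-Lipschitz.
\item[(b)] $\nabla^2R_K(v)\succeq\beta(1/K+\|v\|)^{-2}I$.
\item[(c)] $0\le D_{K'}(v,v')-D_K(v,v')\le2\beta(K'-K)\|v-v'\|$.
\item[(d)] $D_K(0,v)\le\beta\log(1+K\|v\|)$ and $D_{K'}(0,v)\le D_K(0,v)+\beta\log(K'/K)$.
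\end{enumerate}
\end{lemma}

\begin{proof}
Write $s=\|v\|$. The gradient is $\beta K^2v/(1+Ks)$, which gives (a). The Hessian has radial eigenvalue $\beta K^2/(1+Ks)^2$ and tangential eigenvalue $\beta K^2/(1+Ks)$, which gives (b).

The derivative in $K$ of the radial slope $\beta K^2s/(1+Ks)$ is $\beta(1-(1+Ks)^{-2})$. This lies in $[0,\beta]$ and increases with $s$. Hence $R_{K'}-R_K$ is convex and $\beta(K'-K)$-Lipschitz, and its Bregman divergence satisfies (c).

Finally, $D_K(0,v)=\beta\phi(Ks)$ with $\phi(x)=\log(1+x)-x/(1+x)$. Since $x\phi'(x)=x^2/(1+x)^2\le1$, we obtain (d).
\end{proof}

\begin{lemma}[Price impact]\label{lem:impact}
Let $w_t=1/K_t+\|p_t-c_t\|$. For $\|r\|\le1$,
\[
\|\nabla C_t(r)-p_t\|\le\frac{2w_t^2}{\beta}\|r\|,\qquad 0\le C_t(r)-p_t\cdot r\le\frac{w_t^2}{\beta}\|r\|^2 .
\]
\end{lemma}

\begin{proof}
Let $z=\nabla C_t(r)$ and $\Delta=\|z-p_t\|$. Optimality of $z$, the identity $\nabla A_t(p_t)=0$, and Lemma~\ref{lem:reg}(b) give
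\[
\|r\|\Delta\ge\nabla A_t(z)\cdot(z-p_t)\ge\int_0^1\frac{\beta\Delta^2}{(w_t+s\Delta)^2}\,ds=\frac{\beta\Delta^2}{w_t(w_t+\Delta)} .
\]
As $w_t\le2$, this implies $\beta\Delta\le\|r\|w_t^2+2\Delta$. The first claim follows from $\beta\ge4$. The second follows from convexity and integration along the segment from $0$ to $r$.
\end{proof}

We also record a summation bound. For $b>0$, we have $\nu_tV_t^{-b}\le\int_{V_t-1}^{V_t-1+\nu_t}x^{-b}dx$ because $\nu_t\le1$. Within an epoch these intervals are adjacent, and $V_0\ge2$. Thus every epoch $\mathcal E$ satisfies
\begin{equation}\label{eq:sum}
\sum_{t\in\mathcal E}\nu_tV_t^{-b}\le\sum_{j=1}^Hj^{-b},\qquad\text{and in particular}\qquad\sum_{t\in\mathcal E}\nu_tK_t^{-2}\le G .
\end{equation}

\section{Proofs for Section~\ref{sec:axioms}}\label{app:axioms}

\begin{proof}[Proof of Lemma~\ref{lem:fee}]
We drop the index $t$ and use primes for $t+1$. If $y$ minimizes a differentiable convex function $F$ over $P$, first-order optimality gives $D_F(z,y)\le F(z)-F(y)$ for $z\in P$, where $D_F$ is its Bregman divergence. We treat the three parts of the update in turn.

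\textbf{1) The trade.} Take $F(z)=A(z)-z\cdot r$, whose minimum $-C(r)$ is attained at $p^+$. Then
\begin{equation}\label{eq:trade}
D_K(z-c,p^+-c)\le A(z)-z\cdot r+C(r).
\end{equation}

\textbf{2) The anchor.} Take $F(z)=D_K(z-c',p^+-c)\ge0$, which is minimized at $p'$. Then
\begin{equation}\label{eq:move}
D_K(z-c',p'-c')\le D_K(z-c',p^+-c).
\end{equation}
By Lemma~\ref{lem:reg}(a), the right side exceeds the left side of \eqref{eq:trade} by at most $2\beta K\|c'-c\|$. Moreover, $\|c'-c\|\le(\frac1{2\gamma}+1)\nu/V\le\nu/(\gamma V)$.

\textbf{3) The depth.} By Lemma~\ref{lem:reg}(c), $A'(z)\le D_K(z-c',p'-c')+2\beta(K'-K)_+$. At a reset, $K'\le K$. Otherwise $K'-K\le\alpha K\nu/V$ by concavity.

The errors in the last two steps total at most $(2/\gamma+1)\beta K\nu/V\le\varepsilon\|r\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:axioms}]
Sum Lemma~\ref{lem:fee} from $s$ to $t$ and use $A_{t+1}\ge0$. For every $z\in P$,
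\[
\sum_{\tau=s}^t\Pay_\tau(r_\tau)\ge z\cdot(q_t-q_{s-1})-A_s(z).
\]
Maximizing over $z$ gives (a), and taking $z=p_s\in P$ gives Axiom~\ref{ax:arb}. For (b), take $s=1$ and $z=\rho(o)$, and note that $A_1(z)=R_{K_1}(z-c_1)\le\beta\sqrt{V_0}$. For (c), convexity is immediate, and $\nabla C_t(\nabla A_t(z))=z$ for every $z\in P$. For (d), the right derivative of $s\mapsto\Pay_t(sv)$ at zero is $p_t\cdot v+\varepsilon_t\|v\|$.
\end{proof}

\section{Proofs for Section~\ref{sec:welfare}}\label{app:welfare}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
Fix a round. Primes denote the updated state before any reset, so $V'=V+\nu$. We use the potential
\[
\Lambda=D_K(0,p-c)+\gamma V\|c-u\|^2\ge0 .
\]
Let $S=C(r)-p\cdot r$ be the slippage. Apply Lemma~\ref{lem:reg}(d), then \eqref{eq:move} at $z=c'$, and then \eqref{eq:trade} at $z=c$. Since $\log(K'/K)\le\nu/V$, we get
\begin{equation}\label{eq:pot1}
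D_{K'}(0,p'-c')\le D_K(0,p-c)+(p-c)\cdot r+S+\beta\nu/V .
\end{equation}

Next let $\ell(z)=-r\cdot z+\gamma\nu\|z-p\|^2$ and $g=\nabla\ell(c)$. Then $\|g\|\le2\nu$ and $c'=\proj_P(c-g/(2\gamma V'))$. Projection does not increase the distance to $u$, so
\[
g\cdot(c-u)\le\gamma V'\big(\|c-u\|^2-\|c'-u\|^2\big)+\nu/(\gamma V).
\]
Using $\ell(c)-\ell(u)=g\cdot(c-u)-\gamma\nu\|c-u\|^2$, we obtain
\begin{equation}\label{eq:pot2}
(u-c)\cdot r+\gamma\nu\|p-c\|^2-\gamma\nu\|u-p\|^2\le\gamma V\|c-u\|^2-\gamma V'\|c'-u\|^2+\frac{\nu}{\gamma V}.
\end{equation}
Lemma~\ref{lem:impact} gives $S\le(2\nu/\beta)(K^{-2}+\|p-c\|^2)$, and $2/\beta\le\gamma/2$. Add \eqref{eq:pot1} and \eqref{eq:pot2}, and use $\nu\le1$ and $1/V\le K^{-2}$. The result is
\[
\Gamma(u)\le\Lambda-\Lambda'+O(\nu K^{-2}).
\]
At the start of any epoch, $\Lambda\le\beta\log(1+\sqrt{V_0})+\gamma V_0=O(1)$. Summing and applying \eqref{eq:sum} completes the proof, since $G\ge1$.
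\end{proof}

Write $\E_t$ for expectation given the history before round $t$, and define
\[
X_t=\|p_t-p_t^*\|^2+\|p_t-c_t\|^2+K_t^{-2},\qquad \xi_t=r_t-\E_tr_t .
\]

\begin{lemma}[One-round bounds]\label{lem:round}
Under Assumption~\ref{ass:demand}, the following hold for all $u,z\in P$, with $\zeta_t=\|u-p_t^*\|$.
\begin{enumerate}
\item[(a)] $\E_t[W_t-U_t(r_t)+p_t^*\cdot r_t]\lesssim X_t$ and $\E_t[\Pi_t-\Pi_{t-1}]\le\varepsilon_t\E_t\nu_t+O(X_t)$.
\item[(b)] $\frac{\gamma\sigma}{8}X_t\le\E_t\Gamma_t(u)+O\big(\zeta_t^2+K_t^{-2}\E_t\nu_t\big)$.
\item[(c)] $\Gamma_t(z)\le(z-u)\cdot\xi_t-\frac\gamma4\|z-u\|^2+(u-p_t)\cdot\xi_t+O(X_t+\zeta_t^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We drop the index $t$ except in $\E_t$. Put $e=\|p-p^*\|$, $v=\|p-c\|$, and $\bar x=\E_tx(p)$. By Lemma~\ref{lem:impact}, the convex function $\Pay(r)-p\cdot r$ is $\delta$-Lipschitz on the unit ball, where
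\begin{equation}\label{eq:delta}
\delta=\varepsilon+2w^2/\beta\le O(1/K)+4v^2/\beta .
\end{equation}
The choices of $V_0$ and $\beta$ make both $\varepsilon$ and $2w^2/\beta$ at most $\sigma/(4L)$. The current trader is independent of the past, so Assumption~\ref{ass:demand} gives
\[
\E_t\nu\ge\sigma-L\delta\ge\sigma/2,\qquad\|\E_tr-\bar x\|\le L\delta,\qquad\|\bar x\|\le Le .
\]
The last bound applies (i) at $p^*$ with a linear $h$. In particular, $\delta^2\lesssim X$ and $\|\E_tr\|^2\lesssim X$.

(a) The function $h(r)=\Pay(r)-p^*\cdot r$ is convex and $(e+\delta)$-Lipschitz on the unit ball. The trader weakly prefers $r$ to $x(p^*)$, so
\[
W-U(r)+p^*\cdot r\le h(x(p^*))-h(r)\le(e+\delta)\|r-x(p^*)\|.
\]
By (i), the expectation is at most $L(e+\delta)^2\lesssim X$. The increment of $\Pi$ is $\varepsilon\nu+S+(p-p^*)\cdot r$, where $S=C(r)-p\cdot r$. Its last two terms have conditional expectation $O(X)$.

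(b) By (ii) and $\|u-p\|^2\le2e^2+2\zeta^2$,
\[
\E_t\Gamma(u)\ge\mu e^2-L\zeta e-L\delta\|u-p\|-2\gamma(e^2+\zeta^2)+\tfrac{\gamma\sigma}4v^2 .
\]
By \eqref{eq:delta} and $\|u-p\|\le\min\{1,e+\zeta\}$,
\[
L\delta\|u-p\|\le O\big((e+\zeta)/K\big)+\tfrac{\gamma\sigma}8v^2 .
\]
Since $2\gamma=\mu/2$, Young's inequality yields
\[
\E_t\Gamma(u)\ge\tfrac\mu4e^2+\tfrac{\gamma\sigma}8v^2-O(\zeta^2+K^{-2}).
\]
Now use $\mu/4\ge\gamma\sigma/8$ and $\E_t\nu\ge\sigma/2$.

(c) Write $(z-p)\cdot r=(z-u)\cdot\xi+(u-p)\cdot\xi+(z-p)\cdot\E_tr$. The claim follows from
\[
(z-p)\cdot\E_tr\le\tfrac\gamma2\|z-p\|^2+\tfrac1{2\gamma}\|\E_tr\|^2,\qquad
\|z-p\|^2\ge\tfrac12\|z-u\|^2-\|u-p\|^2 .\qedhere
\]
\end{proof}

Fix the partition in Theorem~\ref{thm:main}. Call an epoch \emph{false} if it lies within one interval and ends with an alarm.

\begin{lemma}[False alarms]\label{lem:alarm}
There is $\lambda=\lambda(L,\mu,\sigma)$ such that each epoch, conditional on the history before it starts, is false with probability at most $1/2$.
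\end{lemma}

\begin{proof}
Condition on an epoch starting at $s\in I$, and put $u=u_I$. Let $\bar t$ be the last round that belongs to both the epoch and $I$. The event $\{t\le\bar t\}$ is determined before round $t$. We may therefore sum Lemma~\ref{lem:round}(b) up to $\bar t$ and take expectations. Lemma~\ref{lem:path}, \eqref{eq:sum}, and the condition on $I$ give
\begin{equation}\label{eq:stable}
\E\sum_{t=s}^{\bar t}(X_t+\zeta_t^2)\lesssim G .
\end{equation}
No hidden constant in this proof depends on $\lambda$.

Set $\xi_t=0$ for $t>\bar t$. Sum Lemma~\ref{lem:round}(c) over a window in $[s,\bar t]$ and maximize over $z\in\R^d$. Every statistic tested up to round $\bar t$ is then at most
\[
\max_{s\le i\le j<s+H}\frac{\|\sum_{t=i}^j\xi_t\|^2}{\gamma(j-i+1)}
+2\max_{s\le j\le\bar t}\Big|\sum_{t=s}^j(u-p_t)\cdot\xi_t\Big|
+O\Big(\sum_{t=s}^{\bar t}(X_t+\zeta_t^2)\Big).
\]
By \citet[Theorem~3.5]{pinelis}, a sum of $n$ martingale differences in a Hilbert space, each of norm at most $2$, has norm at least $x$ with probability at most $2\exp(-x^2/(8n))$. A union bound over at most $H^2$ windows shows that the first term has expectation at most $(8\log(2H^2)+8)/\gamma\lesssim G$. By Doob's $L^2$ inequality and \eqref{eq:stable}, the second has expectation $O(\sqrt G)$. The third has expectation $O(G)$. All three terms are nonnegative, so Markov's inequality proves the claim for a large enough $\lambda$.
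\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $N$ be the number of epochs that start by round $T$. An epoch that is not false meets more than one interval, has length $H$, or is the last epoch. There are at most $J+T/H+1$ of these. By Lemma~\ref{lem:alarm}, the expected number of false epochs is at most $\E N/2$. Hence
\[
\E N\le2(J+1+T/H).
\]

Intersecting epochs with intervals cuts time into at most $N+J$ pieces. Within a piece, no alarm occurs before the last round, and $\Gamma_t\le2$ always holds. A piece contained in $I$ therefore satisfies $\sum_t\Gamma_t(u_I)\le\lambda G+2$. Now sum Lemma~\ref{lem:round}(b) over all rounds, with $u=u_I$ for $t\in I$. By \eqref{eq:sum} and the condition on the intervals,
\[
\E\sum_{t=1}^TX_t\lesssim(\E N+J+1)\,G\lesssim(J+1+T/H)\,G .
\]
This bounds $\Err_T$ directly, and it bounds $\DW_T$ by Lemma~\ref{lem:round}(a).

By \eqref{eq:sum} with $b=1-\alpha$, the fees in one epoch total $O(\sum_{j\le H}j^{\alpha-1})=O(H^\alpha)$. Since $\alpha\ge1/3$, we also have $G\le\sum_{j\le H}j^{\alpha-1}$. The shortfall bound follows from \eqref{eq:profit} and Lemma~\ref{lem:round}(a).
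\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
Partition time at the changes of $p_t^*$. Use $G\le\log(eH)$ for $\alpha=1/2$, and $G\le H^{1-2\alpha}/(1-2\alpha)$ otherwise.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:robust}]
(a) Build intervals from left to right. Extend each one as long as its length times the square of its internal variation is at most $G$. Its first clearing price then serves as $u_I$. Suppose this produces $J+1$ intervals. For each of the first $J$, let $n_i$ be its length and $v_i$ its variation including the step into the next interval. Then $2n_iv_i^2>G$, so H\"older's inequality gives
\[
JG^{1/3}\le\sum_i(2n_i)^{1/3}v_i^{2/3}\le(2T)^{1/3}\mathcal V^{2/3}.
\]
Apply Theorem~\ref{thm:main}.

(b) Make each adversarial round its own interval, which adds at most $2m$ intervals. At most $m$ epochs start in such rounds, and we count these separately. Lemma~\ref{lem:alarm} applies to every other epoch, because its proof allows any starting $p_s,c_s$ and stops at the end of the interval. Thus $\E N\lesssim J+m+1$. Inequality \eqref{eq:sum} and the bound on each piece hold for arbitrary orders. Summing Lemma~\ref{lem:round} over the remaining rounds gives the result.
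\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

Let $a_t=\min\{\Pay_t(1),1\}$ be the ask and $b_t=\max\{-\Pay_t(-1),0\}$ the bid, so $b_t\le p_t\le a_t$. Almost surely, the trader buys exactly when $\theta_t>a_t$ and sells exactly when $\theta_t<b_t$. Under population $z$, with distribution function $F$, put
\[
y_t=|a_t-z|+|b_t-z|,\qquad Y=\sum_{t\le T}\E y_t^2 .
\]
The conditional deadweight loss in round $t$ is
\begin{equation}\label{eq:dw}
\int_z^{a_t}(\theta-z)f_z(\theta)\,d\theta+\int_{b_t}^z(z-\theta)f_z(\theta)\,d\theta\ge\frac{y_t^2}8 .
\end{equation}
Thus $Y\le8\DW_T$. Since $F(z)=1/2$ and $f_z\le3/2$,
\begin{equation}\label{eq:flow}
|\E_tr_t|\le\tfrac32y_t,\qquad{\Pr}_t(r_t=0)\le\tfrac32y_t .
\end{equation}

\begin{lemma}[Inventory must be financed]\label{lem:capital}
Suppose the worst-case loss is at most $B$ and the population is stationary. Let $Q=1+\max_{t\le T}\E|q_t|$. Then $\DW_T\le B+\Short_T$, and
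\[
Q\lesssim1+B+\Short_T,\qquad Q\lesssim1+B+\sqrt{T\,\DW_T}.
\]
\end{lemma}

\begin{proof}
The market's losses in the two outcomes are $(1-z)q_t-\Pi_t$ and $-zq_t-\Pi_t$. Hence $0.4|q_t|\le B+\Pi_t$. In particular, $\Pi_T\ge-B$, which gives the first claim by \eqref{eq:profit}. Next,
\[
\E_t[\Pi_t-\Pi_{t-1}]=\frac{a_t-b_t}2-(a_t-z)\big(F(a_t)-\tfrac12\big)-(b_t-z)\big(F(b_t)-\tfrac12\big)\in\Big[-\tfrac32y_t^2,\ \tfrac12y_t\Big].
\]
The lower endpoint gives $B+\E\Pi_t\le B+\E\Pi_T+12\DW_T\le12(B+\Short_T)$. The upper endpoint and Cauchy--Schwarz give $\E\Pi_t\le\sqrt{TY}/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Split time into $J+1$ blocks of length at least $n=\lfloor T/(J+1)\rfloor$. For each block, draw $z$ independently from the density proportional to $\cos^2(5\pi(z-1/2))$ on $[0.4,0.6]$. This prior vanishes at the endpoints and has finite Fisher information $I_0$. The Fisher information of $f_z$ is at most a constant $I_1$, since $f_z\ge1/2$ and $\partial_zf_z$ is bounded.

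The van Trees inequality \citep{gill} states that any estimator of $z$ from $k$ independent samples has Bayes squared error at least $1/(I_0+kI_1)$. After $k$ rounds of a block, $a_t$ and $p_t$ are such estimators, once we condition on earlier blocks and on the market's internal randomness. By \eqref{eq:dw}, each block contributes $\Omega(\sum_{k=1}^n1/k)$ to the prior expectation of each of $\DW_T$ and $\Err_T$. For each objective, some choice of the populations attains at least this expectation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}]
Let $g(q)=\sqrt{Q^2+q^2}$. This function is convex, $|g'|\le1$, and $g''\ge1/(32Q)$ on $[-3Q,3Q]$. Therefore
\[
g(q_t)-g(q_{t-1})\ge g'(q_{t-1})\,r_t+\frac{r_t^2}{64Q}\,\mathbf 1\{|q_{t-1}|\le2Q\}.
\]
By Markov's inequality, the indicator has expectation at least $1/2$. Summing and using \eqref{eq:flow},
\[
Q\ge\E g(q_T)-g(0)\ge\frac{T}{128Q}-2\sum_{t\le T}\E y_t\ge\frac{T}{128Q}-2\sqrt{TY}.
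\]
It follows that $T\lesssim Q^2(1+Y)$. Lemma~\ref{lem:capital} and $Y\le8\DW_T$ give all the claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:volume}]
Let $\bar Q$ and $\bar Y$ be the suprema of $Q$ and $Y$ over $z$, and set $\eta=(1+\bar Y)/T$. We show that $\bar Q\eta\gtrsim1$. This is immediate if $\eta>1/144$, so assume otherwise. Put
\[
\delta=\sqrt{8\eta}<0.24,\qquad n=\Big\lfloor\frac1{72\eta}\Big\rfloor\in\Big[\frac1{144\eta},\frac T{72}\Big].
\]

\textbf{1) Some population has few well-priced states.}
Let $a(q,k)$ be the ask at inventory $q$ after $k$ executed trades. Let $\mathcal S_k$ be the set of attainable integer inventories $q$ with $|q|\le8\bar Q$ and $|a(q,k)-z|\le\delta$. There are at most $17\bar Q$ candidates. For $z$ uniform on $[0.4,0.6]$, each belongs to $\mathcal S_k$ with probability at most $10\delta$. We can therefore fix $z$ such that
\[
\sum_{k=0}^{T-1}|\mathcal S_k|\le170\,\bar Q\delta T .
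\]

\textbf{2) The inventory usually occupies these states.}
Let $\omega_1,\omega_2,\dots$ be the signs of the trades executed by round $T$, continued afterwards by independent fair signs. Put $Z_k=\omega_1+\dots+\omega_k$. By \eqref{eq:flow}, Cauchy--Schwarz, and Markov's inequality, each of the events $\{r_t=0\}$, $\{|q_{t-1}|>8\bar Q\}$, and $\{y_t>\delta\}$ occurs in at most $T/8$ rounds in expectation. Each remaining round supplies a distinct $k<T$ with $Z_k\in\mathcal S_k$. Hence
\begin{equation}\label{eq:visits}
\sum_{k=0}^{T-1}\Pr(Z_k\in\mathcal S_k)\ge\frac{5T}8 .
\end{equation}

\textbf{3) The inventory is close to a fair random walk.}
Let $m_j=\E[\omega_j\mid\omega_1,\dots,\omega_{j-1}]$. Condition also on the round $t$ of the $j$th trade and the history before that round. The mean of $\omega_j$ becomes $\E_tr_t/\Pr_t(r_t\ne0)$, or zero if there is no $j$th trade. By Jensen's inequality, with the convention $0/0=0$,
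\[
\sum_j\E m_j^2\le\sum_{t\le T}\E\,\frac{(\E_tr_t)^2}{\Pr_t(r_t\ne0)}\le9Y .
\]
For the last step, the ratio is at most $\frac92y_t^2$ when $y_t\le1/3$, by \eqref{eq:flow}. It is at most $1\le9y_t^2$ otherwise.

For $k\ge n$, compare the law of $(\omega_1,\dots,\omega_k)$ with the law $\Pr^0$ in which the last $n$ signs are replaced by independent fair signs. By the chain rule, their relative entropy $\mathrm{KL}$ is at most $\sum_{j=k-n+1}^k\E m_j^2$. Under $\Pr^0$, each value of $Z_k$ has probability at most $1/\sqrt n$. The variational formula for relative entropy, applied to the indicator of an event $E$, gives $\Pr(E)\le\mathrm{KL}+2\Pr^0(E)$. Summing over $k$,
\[
\sum_{k=0}^{T-1}\Pr(Z_k\in\mathcal S_k)\le n+9nY+\frac{340\,\bar Q\delta T}{\sqrt n}\le\frac T{72}+\frac T8+O(\bar Q\eta T).
\]
Comparing with \eqref{eq:visits} proves $\bar Q\eta\gtrsim1$, and hence $\bar Q\,(1+\overline{\DW}_T)\gtrsim T$. Lemma~\ref{lem:capital} now gives
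\[
\Big(1+B+\sqrt{T\,\overline{\DW}_T}\Big)\big(1+\overline{\DW}_T\big)\gtrsim T,\qquad
\big(1+B+\overline{\Short}_T\big)^2\gtrsim T .
\]
These imply the first two claims.

\textbf{4) Fixed cost functions.}
Here $a(q)=C(q+1)-C(q)\in[0,1]$. Applying Axiom~\ref{ax:loss} to repeated purchases and to repeated sales gives $\sum_{q\ge0}(1-a(q))\le B$ and $\sum_{q<0}a(q)\le B$. At most $13B$ integers therefore have $a(q)\in[0.16,0.84]$, and only these can belong to $\mathcal S_k$. The count in Step 1 then holds with $1+B$ in place of $\bar Q$. Steps 2 and 3 give $(1+B)\eta\gtrsim1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mix}]
Let the LMSRs have costs $C^{(k)}$, prices $p^{(k)}$, and liquidity parameters $\ell_k$, and let $\beta_0$ be the temperature. With the round's weights $w_k$ frozen, the potential is $\beta_0^{-1}\log\sum_kw_ke^{\beta_0C^{(k)}(q)}$. Its derivative is $p(q)=\sum_k\pi_kp^{(k)}$, where $\pi_k\propto w_ke^{\beta_0C^{(k)}(q)}$. Differentiating again,
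\[
p'(q)=\sum_k\pi_k\frac{p^{(k)}(1-p^{(k)})}{\ell_k}+\beta_0\mathrm{Var}_\pi\big(p^{(k)}\big)\ge\kappa_0\,p(q)\big(1-p(q)\big),
\]
where $\kappa_0=\min\{\beta_0,\min_k1/\ell_k\}$. The switching fee makes each payment at least the increment of the frozen potential. Hence
\[
a_t\ge\int_0^1p(q_{t-1}+s)\,ds\ge p(q_{t-1})\ge b_t .
\]
If $p(q_{t-1})\in[0.3,0.7]$, the differential inequality bounds $y_t\ge a_t-b_t$ below by a positive constant depending only on $\kappa_0$. Otherwise $y_t\ge0.1$. The claim follows from \eqref{eq:dw}.
\end{proof}

\end{document}
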